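# Local Maxima and Stationary Points of a Continuous Convex Function: Conditions for Existence

Claude

*Autonomous unpublished manuscript*

We prove that a real-valued continuous convex function Φ on a reflexive Banach space has a local maximum on every nonempty bounded closed convex set if and only if it is sequentially weakly continuous. If, in addition, the space has the Banach–Saks property (as Hilbert spaces do) or Φ is coercive, this is also equivalent to the solvability, on every such set $C$, of the first-order condition $\partial\Phi(x)\subset N_C(x)$. We also show that every infinite-dimensional Banach space contains a nonempty bounded closed convex set on which the norm satisfies this condition nowhere.

*Keywords:* Local maximum of a convex function, stationary point, sequential weak continuity, Banach–Saks property

## 1. Introduction and notation

A convex function, Rockafellar warns in [11, Section 32], is likely to have "*many local maxima besides the global maximum*" on a convex set. In infinite dimensions the global maximum may be missing, and one may ask whether local maxima, or at least solutions of the first-order optimality condition, must remain.

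Let $X$ be a real Banach space with dual $X^*$, and let $\Phi:X\to\mathbb R$ be convex and continuous. Its subdifferential and directional derivative are related by
$$\Phi'(x;d)=\max_{f\in\partial\Phi(x)}\langle f,d\rangle .$$
The normal cone to a closed convex set $C$ at $x\in C$ is
$$N_C(x)=\{f\in X^*:\langle f,y-x\rangle\le0\quad\forall y\in C\}.$$
We call $x\in C$ a *stationary point* of Φ on $C$ if
$$\partial\Phi(x)\subset N_C(x),\tag{1}$$
that is, if $\Phi'(x;y-x)\le 0$ for all $y\in C$. Every local maximum for the norm topology, strict or not, is stationary. On a given set, a stationary point need not be a local maximum, nor a local maximum a global one. Conditions that characterize global maxima are surveyed in [5].

The existence of global maxima was settled by Ernst and Théra [6]. They proved that a proper lower semi-continuous convex function on a reflexive space attains its supremum on every nonempty bounded closed convex subset of its domain exactly when it is sequentially weakly continuous on that domain. For the norm, Martín and Rao [10] answered a question of Sababheh and Khalil by finding, in every infinite-dimensional Banach space, a bounded closed convex set with no element of maximal norm. Veselý [12] studied the related convex sets whose diameter is not attained.

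The constructions of [6] and [10] do not exclude local maxima. In $\ell_2$, both lead to sets such as the closed convex hull of the vectors $\frac n{n+1}e_n$, and each of these vectors is a strict local maximum of the norm on that set.

Our purpose is to show that the weaker notions of solution nevertheless do not enlarge the class of functions for which a solution always exists. If Φ is not sequentially weakly continuous, then it has no local maximum on some weakly compact convex set (Proposition 2.2). If moreover $X$ has the weak Banach–Saks property, or if $X$ is reflexive and Φ is coercive, the set can be chosen without any stationary point (Propositions 2.3 and 2.4). From each point of such a set, Φ increases at a positive rate along some segment of the set. We do not know whether this last conclusion holds for non-coercive functions on arbitrary reflexive spaces. Unlike the theorem of [6], our characterization fails for extended-real-valued functions (Example 2.9).

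As in [6], we start from a weakly convergent sequence along which Φ jumps. As in [10], we use extreme points to pass from a weakly compact set to its closed convex hull. We also use the spreading models of Brunel and Sucheston [3], whose relation to the Banach–Saks property is described in [2]. Sending critical points to infinity along a tube is an idea familiar from the failure of Rolle's theorem [1]. There the function is constructed, whereas here it is prescribed and only the convex set can be chosen.

We write $\operatorname{co}$ and $\overline{\operatorname{co}}$ for the convex and closed convex hulls. The function Φ is *coercive* if $\Phi(x)\to+\infty$ as $\|x\|\to\infty$. The space $X$ has the *weak Banach–Saks property* if every weakly null sequence has a subsequence whose Cesàro means tend to $0$ in norm. For reflexive spaces this is the Banach–Saks property, and all uniformly convex spaces have it [8]. Recall that if $z_n\to b$ weakly, then $\overline{\operatorname{co}}(z_n)$ is weakly compact and consists of the countable convex combinations of $b$ and the $z_n$. For the classical theorems quoted by name, see [4].

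## 2. The main result

**Theorem 2.1.** *Let Φ be a real-valued continuous convex function on a reflexive Banach space $X$. The following are equivalent:*

(a) *Φ is sequentially weakly continuous;*

(b) *Φ has a global maximum on every nonempty bounded closed convex set;*

(c) *Φ has a local maximum on every nonempty bounded closed convex set.*

*If $X$ has the Banach–Saks property, or if Φ is coercive, they are also equivalent to:*

(d) *Φ has a stationary point on every nonempty bounded closed convex set.*

The equivalence of (a) and (b) is due to Ernst and Théra, and (b) ⇒ (c) ⇒ (d) is clear. The remaining implications follow from the next three propositions. In each of them, $X$ is a Banach space and $\Phi:X\to\mathbb R$ is a continuous convex function which is **not** sequentially weakly continuous.

**Proposition 2.2.** *There is a nonempty weakly compact convex set on which Φ has no local maximum.*

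**Proposition 2.3.** *If $X$ has the weak Banach–Saks property, there is a nonempty weakly compact convex set on which Φ has no stationary point.*

**Proposition 2.4.** *The conclusion of Proposition 2.3 also holds if $X$ is reflexive and Φ is coercive.*

We begin with a normalization common to the three proofs. Since Φ is not constant, we may take as origin a point which does not minimize Φ, and assume that $\Phi(0)=0$. Fix $g\in\partial\Phi(0)$. Then $g\le\Phi$ and $g\neq0$, so we may fix $w$ with $\langle g,w\rangle=1$. Convexity gives
$$\langle f,x\rangle\ge\Phi(x)\qquad\forall x\in X,\ f\in\partial\Phi(x).\tag{2}$$
Let $p$ be the Minkowski functional of $S=\{\Phi\le1\}$. It is sublinear, $0\le p\le L\|\cdot\|$ for some $L$, and $S=\{p\le 1\}$. Moreover,
$$\Phi(x)\le p(x)\ \text{ if }p(x)\le1,\qquad\Phi(x)\ge p(x)\ \text{ if }p(x)\ge1.\tag{3}$$

**Lemma 2.5.** *There is a weakly null sequence $(x_n)_{n\ge1}$ with $p(x_n)\ge1$ and $\langle g,x_n\rangle>0$ for all $n$.*

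**Proof.** As Φ is weakly lower semi-continuous, there are $\bar x\in X$, $\zeta>0$ and a weakly null sequence $(u_n)$ with $\Phi(\bar x+u_n)\ge\Phi(\bar x)+\zeta$. For $M>1$, convexity yields
$$\Phi(Mu_n)\ge M\Big[\Phi(\bar x)+\zeta-\tfrac{M-1}M\,\Phi\big(\tfrac M{M-1}\bar x\big)\Big].$$
The bracket tends to $\zeta$ as $M\to\infty$. Hence we may fix $M$ with $p(Mu_n)\ge1$ for all $n$. Put $x_n=2Mu_n+\big(|\langle g,2Mu_n\rangle|+\frac1n\big)w$ and discard finitely many terms. □

**Proof of Proposition 2.2.** We shall take the closed convex hull of an ascending polygonal line in general position.

*Step 1: a lower bound on the segments $[x_n,x_{n+1}]$.* Put $M=\sup_n p(-x_n)$ and $\delta=1/(4M+4)$. Choose $g_n\in X^*$ with $g_n\le p$ and $\langle g_n,x_n\rangle\ge1$. Passing to a subsequence, assume that $\langle g_n,x_{n+1}\rangle\ge-\delta$. Then $p(\lambda x_n+(1-\lambda)x_{n+1})$ is at least $\lambda-\delta\geq\delta$ when $2\delta\le\lambda\le1$, and at least $1-\lambda-\lambda M\ge\frac12$ when $0\le\lambda\le2\delta$. Thus
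$$p\ge\delta\quad\text{on }[x_n,x_{n+1}].\tag{4}$$
Let $\Sigma_n$ be the convex cone generated by $x_n$ and $x_{n+1}$.

*Step 2: crossing $\Sigma_n$.* Let $y_0$ be a positive multiple of $x_n$ with $r=\Phi(y_0)\in(0,1)$, and let $0<\varepsilon<1-r$. We claim that there are nonzero $y_1,\dots,y_m\in\Sigma_n$, with $y_m$ a multiple of $x_{n+1}$, such that $\Phi(y_j)\le r+\varepsilon$ and
$$\Phi'(y_j;y_j-y_{j+1})<0\qquad(0\le j<m).\tag{5}$$

Put $d=x_{n+1}-x_n$. By (4), the set $D=\{y\in\Sigma_n:r\le\Phi(y)\le2\}$ is compact. Write its points as $y=a/\tau$, with $a\in[x_n,x_{n+1}]$ and $\tau>0$. By (2) and the local Lipschitz continuity of Φ, one constant $B$ bounds
$$\tau,\qquad 1/\tau,\qquad\langle f,y\rangle,\qquad|\langle f,d\rangle|/\langle f,y\rangle$$
for all $y\in D$ and $f\in\partial\Phi(y)$.

Let $h=1/m$, with $m$ large. We look for points $y_j=(x_n+jhd)/\tau_j$. Given $y_j\in D$ with $\Phi(y_j)\le1$, set
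$$\sigma_j=\min_{f\in\partial\Phi(y_j)}\frac{\langle f,d\rangle}{\langle f,y_j\rangle},\qquad\tau_{j+1}=\tau_j+h\sigma_j-h^2 .$$
If $m$ exceeds a bound independent of $j$, then $\tau_{j+1}>0$, and $y_{j+1}$ is so close to $y_j$ that $\Phi(y_{j+1})\le2$. For every $f\in\partial\Phi(y_j)$,
$$\tau_{j+1}\langle f,y_{j+1}\rangle=\tau_j\langle f,y_j\rangle+h\langle f,d\rangle>\tau_{j+1}\langle f,y_j\rangle .$$
This proves (5), and also that $\Phi(y_{j+1})>\Phi(y_j)$. In particular $y_{j+1}\in D$.

Now let $f\in\partial\Phi(y_{j+1})$ realize the minimum defining $\sigma_{j+1}$. Since $\tau_jy_j=\tau_{j+1}y_{j+1}-hd$,
$$\begin{aligned}0<\Phi(y_{j+1})-\Phi(y_j)&\le\langle f,y_{j+1}-y_j\rangle\\&=\frac{\langle f,y_{j+1}\rangle}{\tau_j}\,h(\sigma_{j+1}-\sigma_j+h)\le B^2h(\sigma_{j+1}-\sigma_j+h).\end{aligned}$$
Summing these inequalities gives $\Phi(y_{j+1})\le r+B^2h(2B+1)$, which is at most $r+\varepsilon$ for large $m$. The induction therefore continues up to $y_m$, and the claim is proved.

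Start from a multiple of $x_1$ at which $0<\Phi\le\frac12$, and cross $\Sigma_1,\Sigma_2,\dots$ in turn, using $\varepsilon=2^{-n-2}$ in $\Sigma_n$. We obtain a sequence $(y_k)$ in $S$ which satisfies (5) and $\langle g,y_k\rangle>0$ for all $k$. By (4), it is weakly null.

*Step 3: general position.* Relation (5) says that $\Phi(y_j+s(y_j-y_{j+1}))<\Phi(y_j)$ for some $s>0$, which is an open condition. It therefore persists when each $y_k$ is replaced by $y_k/\omega_k$, with $\omega_k$ in a sufficiently small interval around $1$ contained in $[\frac12,2]$. Choose the $\omega_k$ independently and uniformly in these intervals. We show that the new sequence almost surely has the following property:

(G) If $m\ge2$ terms of the sequence are linearly independent, then Φ is not constant on any nonempty relatively open subset of their convex hull.

Fix $m$ linearly independent terms $y_{k_i}$ of the original sequence, and let $\omega=(\omega_{k_i})_{i\le m}$. For $a\in(0,\infty)^m$, the ray through $y(a)=\sum a_iy_{k_i}$ meets the perturbed simplex at $y(a)/(a\cdot\omega)$. If Φ is constant on a nonempty relatively open subset of this simplex, there are linearly independent $a,a'$ with positive rational coordinates such that
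$$\Phi\big(y(a)/(a\cdot\omega)\big)=\Phi\big(y(a')/(a'\cdot\omega)\big).$$
Since $\Phi\ge g>0$ on both open rays and $\Phi(0)=0$, the function Φ is strictly increasing along them. Hence $a\cdot\omega$ determines $a'\cdot\omega$. By Fubini's theorem, the solutions $\omega$ of this equation form a null set. There are only countably many choices of indices and of $a,a'$, so we may assume that $(y_k)$ itself satisfies (G).

*Step 4: conclusion.* Put $C=\overline{\operatorname{co}}(y_k)$, and suppose that $x\in C$ is a local maximum. Then $x\neq0$, since $\Phi(sy_1)>0$ for $s>0$. Write $x=\sum\lambda_ky_k$ with $\lambda_k\ge0$ and $\sum\lambda_k\le1$. We have $\Phi(x)\ge\langle g,x\rangle>0$.

Take $f\in\partial\Phi(x)$. By (1) and (2), $f$ attains its maximum over $C$ at $x$, and this maximum is positive. Consequently $\sum\lambda_k=1$, and $\langle f,y_k\rangle=\langle f,x\rangle$ whenever $\lambda_k>0$. As $(y_k)$ is weakly null, only finitely many $\lambda_k$ are positive.

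By Carathéodory's theorem, $x$ lies in the relative interior of a simplex $T$ whose vertices are among these $y_k$. The vertices are linearly independent, because they lie in a hyperplane that misses $0$. If $T=\{y_k\}$, then (5) gives $\Phi'(x;y_{k+1}-x)>0$, a contradiction. Otherwise $\Phi\ge\Phi(x)$ on $T$, because $f$ is constant on $T$. So Φ is constant on $T$ near $x$, contrary to (G). □

The set just constructed may still have stationary points inside its faces. To remove these too, we shall cut a different convex set $K_r$ at each level $r$ of Φ. The next lemma shows that taking the convex hull of the pieces creates no stationary point.

**Lemma 2.6.** *Let $0<\rho<1$, and let $(K_r)_{r\le1}$ be closed convex sets, all containing a point $b$ with $\Phi(b)<\rho$. Suppose that $K_r=K_\rho$ for $r\le\rho$, that $K_1=\{b\}$, and that:*

(i) *the sets $K_r\cap S$ are weakly compact, decrease as $r$ increases, and satisfy $K_r\cap S=\bigcap_{r'<r}(K_{r'}\cap S)$;*

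(ii) *if $\rho\le r<1$ and $y\in K_r$, there is $\dot y\in X$ such that $y+s\dot y\in K_{r+s}$ for all small $s\ge0$;*

(iii) *if $r<1$, no $x\in K_r$ with $\Phi(x)=r$ is a stationary point of Φ on $K_r$.*

*Then $C=\overline{\operatorname{co}}\,\{x\in S:x\in K_{\Phi(x)}\}$ is nonempty and weakly compact, and Φ has no stationary point on $C$.*

**Proof.** The set $U=\{x\in S:x\in K_{\Phi(x)}\}$ contains $b$ and lies in $K_\rho\cap S$. Let a net $(x_\alpha)$ in $U$ converge weakly to $x$. We may assume that $\Phi(x_\alpha)\to r\in[\Phi(x),1]$. Then $x\in K_{r'}\cap S$ for all $r'<r$, so $x\in K_r\cap S\subset K_{\Phi(x)}$. Thus $U$ is weakly compact, and so is $C\subset K_\rho\cap S$. By Milman's theorem, $U$ contains the extreme points of $C$.

Suppose that $x$ is stationary on $C$. Put $r=\Phi(x)$ and take $f\in\partial\Phi(x)$. The set $F=\{y\in C:\langle f,y-x\rangle=0\}$ is a closed face of $C$ on which $\Phi\ge r$. Each extreme point $y$ of $F$ lies in $U$, hence in $K_{\Phi(y)}\cap S\subset K_r$. The Krein–Milman theorem gives $x\in K_r$, and in particular $r<1$.

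By (iii), there is $y\in K_r$ with $\Phi'(x;y-x)>0$. If $r<\rho$, then $x+s(y-x)\in U$ for small $s>0$, a contradiction.

Let then $\rho\le r<1$. Since $\Phi'(x;b-x)<0$, the continuous function
$$(\alpha,\beta)\mapsto\Phi'\big(x;\dot x+\alpha(y-x)+\beta(b-x)\big)$$
is unbounded above and below on $[0,\infty)^2$. Choose $\alpha,\beta\ge0$ so that $d=\dot x+\alpha(y-x)+\beta(b-x)$ satisfies $\Phi'(x;d)=\frac12$. For small $s>0$, the point
$$x(s)=(1-\alpha s-\beta s)(x+s\dot x)+\alpha s(y+s\dot y)+\beta sb=x+sd+O(s^2)$$
belongs to $K_{r+s}$, and $\Phi(x(s))=r+s/2+o(s)\le r+s\le1$. Hence $x(s)\in U\subset C$. A subgradient $f'\in\partial\Phi(x)$ with $\langle f',d\rangle=\frac12$ is therefore not in $N_C(x)$, contrary to (1). □

The Banach–Saks property is used only in the following construction.

**Lemma 2.7.** *Let $X$ have the weak Banach–Saks property. There are $\rho\in(0,1)$, $\Lambda>1$, $v\in X$ and a sequence $(z_n)_{n\ge0}$ converging weakly to a point $b$ such that, with*
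$$Z=\overline{\operatorname{co}}(z_n),\qquad P=\operatorname{co}(Z\cup\{v\}),\qquad V=\operatorname{co}(\Lambda P\cup\{v\}),$$
*the following hold:*

(A) *$\Phi>0$ on $P$;*

(B) *$\Phi(b)<\rho$; if $m\ge n+2$, the segment $[z_n,z_m]$ meets $\{\Phi<\rho\}$; and for each $n$, $\Phi\big(\frac{z_n+z_m}2\big)<\rho$ for all large $m$;*

(C) *$\Phi>1$ on $\operatorname{co}(V\cup\{z_n,z_{n+1}\})$ for every $n$;*

(D) *for every $z\in Z\cap S$, the segment $[z,v]$ meets $\{\Phi<\rho\}$.*

**Proof.** *Step 1: a model on $\ell_1$.* By Ramsey's theorem and diagonalization, as in [3], we may assume that the limits
$$q(\xi)=\lim p\Big(\sum_{i\le k}\xi_ix_{n_i}\Big),\qquad c_k=\lim\|x_{n_1}+\dots+x_{n_k}\|$$
exist for all $k$ and $\xi\in\mathbb R^k$, as $n_1\to\infty$ with $n_1<\dots<n_k$. We may also assume that the last norm is within $1$ of $c_k$ whenever $n_1\ge k$. The function $q$ extends to a nonnegative Lipschitz sublinear function on $\ell_1$. It is unchanged by inserting zero coordinates, and $q(e_i)\ge1$ for the unit vectors $e_i$.

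If $(x_{m_i})$ is a subsequence with norm-null Cesàro means, then
$$c_k\le1+\Big\|\sum_{k<i\le2k}x_{m_i}\Big\|=o(k).$$
Thus $\varepsilon_N=\max_{k\le N}(c_k+1)/N$ tends to $0$.

A finitely supported $\xi\ge0$ with $\|\xi\|_1\le1$ and $\|\xi\|_\infty\le1/N$ is a convex combination of vectors $\mathbf 1_F/N$ with $|F|\le N$. Treating positive and negative parts separately, we obtain
$$\|\xi\|_1\le1,\ \ \|\xi\|_\infty\le1/N,\ \ n\ge N\quad\Longrightarrow\quad p\Big(\sum\xi_ix_{n+i}\Big)\le2L\varepsilon_N,\ \ q(\xi)\le2L\varepsilon_N.\tag{6}$$
Every vector in the unit ball of $\ell_1$ is the sum of such a vector and of a vector with at most $N$ nonzero coordinates. On the latter vectors, the convergence defining $q$ is uniform. Hence
$$\lim_{n\to\infty}\ \sup_{\|\xi\|_1\le1}\Big|p\Big(\sum\xi_ix_{n+i}\Big)-q(\xi)\Big|=0.\tag{7}$$

Replacing a coordinate $\xi_j$ by zero does not increase $q$. Indeed, insert $N-1$ zeros next to it, average the $N$ vectors obtained by placing $\xi_j$ in each of the $N$ available positions, and let $N\to\infty$ using (6). By convexity and continuity,
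$$q(\xi')\le q(\xi)\quad\text{if each $\xi_i'$ lies between $0$ and $\xi_i$}.\tag{8}$$
In particular, $q(\xi)\ge\xi_i$ for all $i$.

*Step 2: a polygonal line.* Write $\mathbf 1_k=e_1+\dots+e_k$, so that $q(\mathbf 1_k)\le Lc_k=o(k)$. There is $N\ge2$ with
$$q(\mathbf 1_{2N})<2q(\mathbf 1_{N-1}).$$
Otherwise induction would give $q(\mathbf 1_{3\cdot2^k-2})\ge2^k$ for all $k$, which is impossible.

For $j\ge0$ put $u_j=e_{j+3}+\dots+e_{j+N+2}$. The minimum $\kappa(l)$ of $q$ on $[u_j,u_{j+l}]$ does not depend on $j$, and is constant for $l\ge N$. By (8),
$$\kappa(1)\ge q(\mathbf 1_{N-1})>\tfrac12q(\mathbf 1_{2N})\ge\kappa(N).$$
Let $l_0$ be the largest $l$ with $\kappa(l)\ge\kappa(1)$. Then $\kappa(l_0)$ exceeds $\frac12q(\mathbf 1_{2N})$ and each of the finitely many values taken by $\kappa(l)$ for $l>l_0$. For suitable $\theta>0$ and $\delta\in(0,\frac14)$, the vectors $y_n=\theta u_{nl_0}$ therefore satisfy
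$$\min_{[y_n,y_{n+1}]}q\ge1+4\delta,\qquad\min_{[y_n,y_m]}q\le1-4\delta\quad(m\ge n+2),\tag{9}$$
and
$$q\big(\tfrac{y_n+y_m}2\big)\le1-4\delta\quad(m\ge n+N).\tag{10}$$

*Step 3: the configuration in the model.* Choose $a\in(0,\delta]$ so small that $\hat b=-ae_1+ae_2$ satisfies $q(\hat b)\le\delta$. Put
$$R=6/\delta,\qquad\Lambda=R/a,\qquad\hat v=Re_1+ae_2,\qquad\hat z_n=\hat b+y_n .$$
Let $\hat Z$ be the set of countable convex combinations of $\hat b$ and the $\hat z_n$. Define $\hat P$ and $\hat V$ from $\hat Z$ and $\hat v$ as in the statement. All these vectors have nonnegative coordinates from the third on. The form $\ell(\xi)=\xi_1+2\xi_2$ is at least $a$ on $\hat P$ and at least $R$ on $\hat V$.

Consider $\xi=(1-\mu)(\hat b+y)+\mu\xi'$, where $y\in[y_n,y_{n+1}]$, $\xi'\in\hat V$ and $0\le\mu\le1$. If $\mu\le\delta$, then (8) and (9) give $q(\xi)\ge(1-\delta)(1+4\delta)\ge1+\delta$. If $\mu>\delta$, then $\ell(\xi)\ge6$, so $q(\xi)\ge\max(\xi_1,\xi_2)\ge2$. Thus
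$$q\ge1+\delta\quad\text{on }\operatorname{co}(\hat V\cup\{\hat z_n,\hat z_{n+1}\}).\tag{11}$$

Next put $s=a/(a+R)$. For $\xi=\hat b+y\in\hat Z$ the first coordinates cancel, and
$$(1-s)\xi+s\hat v=(1-s)(ae_2+y)+sae_2.$$
By (8), $q(ae_2+y)\le q(\xi)$ and $q(ae_2)\le\delta$. Hence
$$q\big((1-s)\xi+s\hat v\big)\le(1-s)q(\xi)+s/2\qquad\forall\xi\in\hat Z.\tag{12}$$

*Step 4: return to $X$.* Put $\eta=s/8<\delta$ and $\rho=1-\eta$. Define a linear map $J:\ell_1\to X$ by
$$J\xi=\sum_i\xi_ix_{k+i}+\varepsilon\,\ell(\xi)w .$$
Choose first $\varepsilon>0$ small and then $k$ large. By (7), and since $\langle g,x_n\rangle\to0$, we can arrange that
$$|p(J\xi)-q(\xi)|\le\eta\ \text{ on }\operatorname{co}(\hat Z\cup\hat V),\qquad\langle g,J\xi\rangle>0\ \text{ on }\hat P .$$
Set $z_n=J\hat z_n$, $b=J\hat b$ and $v=J\hat v$. Then $z_n\to b$ weakly, and $J$ maps $\hat Z,\hat P,\hat V$ onto $Z,P,V$.

Property (A) follows from $\Phi\ge g$. In view of (3), property (B) follows from $q(\hat b)\le\delta$, (9) and (10), and property (C) from (11). Finally, if $\xi\in\hat Z$ and $z=J\xi\in S$, then $q(\xi)\le1+\eta$, and (12) gives
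$$p\big((1-s)z+sv\big)\le1+2\eta-s/2=1-2\eta<\rho .$$
This proves (D). □

**Proof of Proposition 2.3.** Take the configuration of Lemma 2.7. Put $W=Z\cap S$, and let $\gamma:[0,\infty)\to Z$ be affine on each $[n,n+1]$, with $\gamma(n)=z_n$. Fix $\rho<r_1<r_2<r_3<1$. We define the sets $K_r$ in four stages:

| Stage | Levels | $K_r$ | Parameter |
|---|---|---|---|
| I | $\rho\le r\le r_1$ | $\operatorname{co}\big(Z\cup((1-t)V+tv)\big)$ | $t$ from $0$ to $1$ |
| II | $r_1<r\le r_2$ | $\operatorname{co}\big(W\cup\{v\}\cup\gamma([0,t])\big)$ | $t$ from $\infty$ to $0$ |
| III | $r_2\le r<r_3$ | $\operatorname{co}\big(W\cup\{z_0,\ (1-t)v+tz_0\}\big)$ | $t$ from $0$ to $1$ |
| IV | $r_3\le r<1$ | $\overline{\operatorname{co}}\,\gamma([t,\infty))$ | $t$ from $0$ to $\infty$ |

In each stage, $t$ is a continuous, strictly monotone, locally piecewise affine function of $r$. Put also $K_1=\{b\}$ and $K_r=K_\rho$ for $r<\rho$. All these sets are weakly compact and convex, and they contain $b$. It remains to check the hypotheses of Lemma 2.6.

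*Condition (i).* The sets decrease within each stage and across $r_1$ and $r_2$. At every level other than $r_3$ and $1$, they are continuous from the left for the Hausdorff distance. The sets of stage III decrease to $\operatorname{co}(W\cup\{z_0\})$, whose intersection with $S$ is $W=K_{r_3}\cap S$. The sets of stage IV decrease to $\{b\}$, since $z_n\to b$ weakly. This proves (i).

*Condition (ii).* Let $r\ne r_1$. For small $s\ge0$, the set $K_{r+s}$ is the convex hull of a fixed set and of points that move affinely with $s$. Keeping the coefficients of a convex combination fixed gives (ii).

At $r=r_1$ we have $K_{r_1}=P$. We show that $\dot y=0$ works for every $y\in P$. It suffices to prove that each
$$z=\lambda_\infty b+\sum_n\lambda_nz_n\in Z$$
belongs to $\operatorname{co}(W\cup\{z_0,\dots,z_m\})$ for some $m$. This is clear if all the $\lambda_n$ vanish. Otherwise choose $j$ with $\lambda_j>0$. By (B), there is $m>j$ such that $\tau=\sum_{n>m}\lambda_n\le\lambda_j$ and $\frac12(z_j+z_n)\in W$ for all $n>m$. Then
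$$z=\lambda_\infty b+\sum_{n>m}2\lambda_n\frac{z_j+z_n}2+(\lambda_j-\tau)z_j+\sum_{n\le m,\ n\ne j}\lambda_nz_n .$$
Since $W$ is closed and convex and contains $b$, this is the required representation.

*Condition (iii) for $r<\rho$.* Here $K_r=\operatorname{co}(P\cup\Lambda P)=\bigcup_{1\le\lambda\le\Lambda}\lambda P$. Let $x\in\lambda P$ satisfy $\Phi(x)=r$. By (C), $\lambda<\Lambda$, so $(1+s)x\in K_r$ for small $s>0$. By (A) and convexity, $\Phi(x)>0$. Hence $\Phi'(x;x)>0$ by (2), and $x$ is not stationary.

*Condition (iii) for $\rho\le r<1$.* Suppose that $x\in K_r$ is stationary and that $\Phi(x)=r$. Take $f\in\partial\Phi(x)$ and put
$$H=\{y:\langle f,y\rangle\ge\langle f,x\rangle\}.$$
Then $\Phi\ge\rho$ on $H$. By (B) and (D), it follows that:

- $b\notin H$;
- the terms of $(z_n)$ that lie in $H$ belong to a single pair $\{z_j,z_{j+1}\}$;
- if $v\in H$, then $W\cap H=\emptyset$.

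Moreover $f\le\langle f,x\rangle$ on $K_r$. Therefore, whenever $x$ is a finite or countable convex combination of points of $K_r$, the points with positive weight lie in $H$.

In stage I, $x$ is a combination of $b$, the $z_n$ and a point of $V$. Hence $x\in\operatorname{co}(V\cup\{z_j,z_{j+1}\})$ for some $j$, contrary to (C).

The same argument shows that we cannot have both $x\in Z$ and $f\in N_Z(x)$. As $\Phi(x)<1$, the sets $Z$ and $W$ coincide near $x$. In stages II and III we have $W\subset K_r$, so $x\in Z$ would imply $f\in N_W(x)=N_Z(x)$. Thus $x\notin Z$ in these two stages.

In stage II, it follows that $v$ carries positive weight. So $v\in H$ and $W\cap H=\emptyset$. Let $n\le t<n+1$. Then $x$ is a combination of $v$ and of those points among $z_0,\dots,z_n,\gamma(t)$ that lie in $H$. If $t>n$ and $\gamma(t)\in H$, then $z_{n+1}\in H$, because $\langle f,z_n\rangle\le\langle f,x\rangle$. This excludes $z_0,\dots,z_{n-1}$ from $H$. In all cases $x\in\operatorname{co}\{v,z_j,z_{j+1}\}$ for some $j$, contrary to (C).

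In stage III, it follows likewise that $(1-t)v+tz_0\in H$. Since $t<1$ and $\langle f,z_0\rangle\le\langle f,x\rangle$, we get $v\in H$. Then $W\cap H=\emptyset$ and $x\in[z_0,v]$, contrary to (C).

In stage IV, let $n\le t<n+1$. The point $x$ is a combination of $\gamma(t)$, $b$ and the $z_m$ with $m>n$. If $\gamma(t)\in H$, then $z_n\in H$, because $\langle f,z_{n+1}\rangle\le\langle f,x\rangle$. This excludes all $z_m$ with $m\ge n+2$ from $H$. In all cases $x\in[z_j,z_{j+1}]$ for some $j$, again contrary to (C).

Lemma 2.6 now gives the required set. □

**Proof of Proposition 2.4.** Here $S$ is bounded, hence weakly compact. By the Bessaga–Pełczyński selection principle, we may assume that the sequence of Lemma 2.5 is basic. For $t=n+\theta$, with $n\ge1$ and $0\le\theta<1$, consider the closed convex cone
$$\Gamma_t=\Big\{\sum_{j\ge n}\lambda_jx_j:\ \text{the series converges},\ \ \lambda_j\ge0,\ \ (1-\theta)\lambda_{n+1}\ge\theta\lambda_n\Big\}.$$
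These cones decrease, satisfy $\Gamma_t=\bigcap_{t'<t}\Gamma_{t'}$ for $t>1$, and have intersection $\{0\}$. Furthermore,
$$\Gamma_t=\mathbb R_+\big((1-\theta)x_n+\theta x_{n+1}\big)+\Gamma_{n+1}.$$

Take $\rho=\frac12$ and $b=0$. Let $K_r=\Gamma_{t(r)}$, where $t:[\rho,1)\to[1,\infty)$ is an increasing, locally piecewise affine bijection. Put $K_1=\{0\}$ and $K_r=\Gamma_1$ for $r<\rho$. Conditions (i) and (ii) of Lemma 2.6 follow from the properties just listed.

If $x\in K_r$ and $x\ne0$, then $2x\in K_r$ and $\Phi'(x;x)\ge\Phi(x)\ge\langle g,x\rangle>0$. At the origin, whose level is $0$, we have $x_1\in K_0$ and $\Phi'(0;x_1)\ge\langle g,x_1\rangle>0$. Thus (iii) holds as well. □

The proof of Theorem 2.1 is complete. For norms, reflexivity can be dropped, which strengthens the theorem of Martín and Rao [10, Theorem 7].

**Corollary 2.8.** *Every infinite-dimensional Banach space contains a nonempty bounded closed convex set on which the norm has no stationary point, and hence no local maximum.*

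**Proof.** Let $\Phi=\|\cdot\|$. If $X$ is reflexive, it contains a weakly null sequence of unit vectors, and Proposition 2.4 applies.

Otherwise James's theorem [7] provides $f\in X^*$ of norm one which does not attain its norm. The set
$$C=\big\{x:\ \|x\|\le1+\tfrac12\langle f,x\rangle,\ \ \langle f,x\rangle\ge\tfrac12\big\}$$
is nonempty, bounded, closed and convex. Given $x\in C$, choose $y$ with $\|y\|=\|x\|$ and $\langle f,y-x\rangle>0$. We have $\Phi'(x;y-x)\le0$ and
$$\Phi'(x;y-x+\beta x)=\Phi'(x;y-x)+\beta\|x\|.$$
Hence, for a suitable $\beta>0$, the vector $d=y-x+\beta x$ satisfies
$$0<\Phi'(x;d)=\tfrac14\langle f,y-x\rangle<\tfrac12\langle f,d\rangle .$$
Then $x+sd\in C$ for small $s>0$, so $x$ is not stationary. □

Finally, we show that the function in Theorem 2.1 cannot be allowed to take the value $+\infty$.

**Example 2.9.** On $\ell_2$, put $\Phi(x)=\max\{\frac34,\sup_n|x_n|\}$ if $\|x\|\le1$, and $\Phi(x)=+\infty$ otherwise. This function is convex and lower semi-continuous. It is not sequentially weakly continuous on its domain, since $\Phi(e_n)=1$ and $\Phi(0)=\frac34$.

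Nevertheless, Φ has a local maximum on every nonempty closed convex subset $C$ of the unit ball. This is clear if $\Phi\equiv\frac34$ on $C$. Otherwise, for some $n$ and some sign, the form $x\mapsto\pm x_n$ exceeds $\frac34$ somewhere on $C$. Let $\bar x$ maximize this form over $C$. At points of $C$ near $\bar x$, all other coordinates have modulus less than $\sqrt7/4<\frac34$. So Φ agrees there with the form, and $\bar x$ is a local maximum.

## References

[1] D. Azagra, M. Jiménez-Sevilla: The failure of Rolle's theorem in infinite-dimensional Banach spaces, J. Funct. Anal. 182 (2001) 207–226.

[2] B. Beauzamy: Banach–Saks properties and spreading models, Math. Scand. 44 (1979) 357–384.

[3] A. Brunel, L. Sucheston: On B-convex Banach spaces, Math. Systems Theory 7 (1974) 294–299.

[4] J. Diestel: Sequences and Series in Banach Spaces, Springer, New York (1984).

[5] M. Dür, R. Horst, M. Locatelli: Necessary and sufficient global optimality conditions for convex maximization revisited, J. Math. Anal. Appl. 217 (1998) 637–649.

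[6] E. Ernst, M. Théra: Global maximum of a convex function: necessary and sufficient conditions, J. Convex Analysis 13 (2006) 687–694.

[7] R. C. James: Characterizations of reflexivity, Studia Math. 23 (1964) 205–216.

[8] S. Kakutani: Weak convergence in uniformly convex spaces, Tôhoku Math. J. 45 (1938) 188–193.

[9] M. Sababheh, R. Khalil: Remotality of closed bounded convex sets, Numer. Funct. Anal. Optim. 29 (2008) 1166–1170.

[10] M. Martín, T. S. S. R. K. Rao: On remotality for convex sets in Banach spaces, J. Approx. Theory 162 (2010) 392–396.

[11] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[12] L. Veselý: Convex sets without diametral pairs, Extracta Math. 24 (2009) 271–280.
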